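# A Short Proof of the Optimal Output Feedback Architecture for Triangular LQG Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka and Parrilo expressed the optimal linear time-invariant controller for the $N$-player triangular LQG problem in terms of $2N$ coupled algebraic Riccati equations. They assumed stabilizability and detectability of each subsystem, the usual rank conditions, and the nonsingularity of an auxiliary linear system. We give a short proof of their theorem, including the formula for the optimal cost. Optimality follows from a block diagonal Gramian and a telescoping identity, without Youla parametrization or spectral factorization. A separate argument shows that the other assumptions already imply the nonsingularity of the linear system, which answers the question left open in their paper.

## Nomenclature

- Boldface letters denote transfer matrices, and $H_2$, $H_2^\perp$, $H_\infty$ are the usual Hardy spaces. The $L_2$ inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in both the frequency and the time domain, so that $\langle a,b\rangle=\int_0^\infty \operatorname{tr}a^Tb\,dt$.

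- States, inputs and measurements each consist of $N$ blocks. In any of these spaces, $P_j$ is the coordinate projection onto the first $j$ blocks and $Q_j=I-P_j$. Thus $P_0=0$ and $P_N=I$. We call the range of $P_j$ *upstream*, and the range of $Q_j$ *downstream*, of cut $j$.

- $M\in\mathcal I_{LBT}$ means that $M$ is lower block triangular. Equivalently, $P_jM=P_jMP_j$ for all $j$, or $MQ_j=Q_jMQ_j$ for all $j$.

- $M_{\uparrow i}$ consists of block rows $1,\dots,i$ of $M$, and $M_{\downarrow i}$ of block rows $i,\dots,N$. Superscripts select block columns in the same way. The symbols row, col and diag denote horizontal, vertical and diagonal concatenation.

- $(X,K)=ARE_p(A,B,F,H)$ means that $X=X^T$ and
$$
\begin{aligned}
(A+BK)^TX+X(A+BK)+(F+HK)^T(F+HK)&=0,\\
XB+(F+HK)^TH&=0 .
\end{aligned}
$$
Eliminating $K$ gives the familiar algebraic Riccati equation. The solution is *stabilizing* if $A+BK$ is Hurwitz. We write $(Y,L)=ARE_d(A,C,W,V)$ for $(Y,L^T)=ARE_p(A^T,C^T,W^T,V^T)$.

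## I. Introduction

Information constraints can make a linear quadratic control problem very hard [10]. Partially nested [2] and quadratically invariant [7] constraints lead to convex problems, but convexity alone does not reveal the state space structure of the solution. For a chain of subsystems with output feedback, this structure was found by Lessard and Lall [3] for two players and by Tanaka and Parrilo [9] for $N$ players. This paper gives a simpler proof of the latter result.

Consider the plant
$$
\dot x=Ax+Bu+Ww,\qquad z=Fx+Hu,\qquad y=Cx+Vw, \tag{1}
$$
where $A,B,C\in\mathcal I_{LBT}$. A controller $u=\mathbf Ky$ is a real proper transfer matrix, not necessarily rational. It is *stabilizing* if, in the loop
$$
\dot x=Ax+Bu+d_1,\qquad u=\mathbf K(Cx+d_2), \tag{2}
$$
the transfer matrices from $(d_1,d_2)$ to $(x,u)$ belong to $H_\infty$. For rational controllers this is ordinary internal stability.

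**Problem 1.** Among all stabilizing $\mathbf K\in\mathcal I_{LBT}$, minimize the $H_2$ norm $J$ of the closed loop transfer matrix from $w$ to $z$.

**Assumption 1.**

1. Each pair $(A_{ii},B_{ii})$ is stabilizable, and $\Psi\triangleq H^TH$ is nonsingular.
2. $\begin{bmatrix}A-\mathrm i\omega I&B\\F&H\end{bmatrix}$ has full column rank for all real $\omega$.
3. Each pair $(C_{ii},A_{ii})$ is detectable, and $\Phi\triangleq VV^T$ is nonsingular.
4. $\begin{bmatrix}A-\mathrm i\omega I&W\\C&V\end{bmatrix}$ has full row rank for all real $\omega$.

The proof in [9] passes to a model matching problem, constructs $2N$ inner and co-inner factors, and computes projections through a doubly indexed family of subspaces. We know of no other proof for general $N$. The two-player finite horizon problem is solved by a person-by-person argument in [4]. Structural results that cover longer chains, but do not determine the gains, appear in [5].

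We instead compare the proposed controller directly with an arbitrary competitor. The only control-theoretic result we import is the solvability of a single standard Riccati equation.

Several ingredients come from earlier work. The controller and the three-step procedure of Section III are due to [9]. So is the triangular form of the closed loop in terms of differences of estimates, an idea related to the Möbius inversion in [8]. Block diagonal Gramians and the orthogonality of estimation errors appear for two players in [3], [4]. Certifying a team optimum by orthogonality goes back to Radner [6], and our Lemma 2 is in the spirit of the static reduction of [2]. Completion of squares is combined with orthogonal projection for a different decentralized model in [1]. The contributions of this paper are the direct verification in Section IV and the nonsingularity proof in Appendix B.

## II. Summary of the Result

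We pad the gains of [9] with zeros. Thus each $K_i$ has the size of $B^T$, each $L_i$ has the size of $C^T$, and
$$
P_{i-1}K_i=0,\qquad L_i=L_iP_i,\qquad K_{N+1}\triangleq0,\qquad L_0\triangleq0 .
$$
The coupled Riccati equations are
$$
\begin{aligned}
(X_1,K_1)&=ARE_p(A,B,F,H),\\
(X_i,(K_i)_{\downarrow i})&=ARE_p(A+L_{i-1}C,\;B^{\downarrow i},\;-HK_{i-1},\;H^{\downarrow i}), &&2\le i\le N,\\
(Y_N,L_N)&=ARE_d(A,C,W,V),\\
(Y_i,L_i^{\uparrow i})&=ARE_d(A+BK_{i+1},\;C_{\uparrow i},\;-L_{i+1}V,\;V_{\uparrow i}), &&1\le i<N .
\end{aligned}\tag{3}
$$
Let $\zeta$ be the $N\times N$ block matrix whose blocks on and below the diagonal are identities of the size of $A$ and whose other blocks are zero. Let $\mu=\zeta^{-1}$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) The system (3) has exactly one solution that is stabilizing for all $2N$ equations.*

*(ii) The unique optimal solution to Problem 1 is $\mathbf K_{opt}=C_K(sI-A_K)^{-1}B_K$, where*
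$$
\begin{aligned}
A_K&=I\otimes A+\operatorname{diag}\{L_1C,\dots,L_NC\}+\zeta\operatorname{diag}\{BK_1,\dots,BK_N\}\mu,\\
B_K&=-\operatorname{col}\{L_1,\dots,L_N\},\qquad C_K=\operatorname{row}\{K_1,\dots,K_N\}\mu .
\end{aligned}\tag{4}
$$

*(iii) The optimal cost satisfies $J_{opt}^2=J_{cnt}^2+J_{dcnt}^2$, where*
$$
\begin{aligned}
J_{cnt}^2&=\operatorname{tr}W^TX_1W+\operatorname{tr}\Psi K_1Y_NK_1^T,\\
J_{dcnt}^2&=\sum_{j=1}^{N-1}\operatorname{tr}\,(HK_1-HK_{j+1})Y_j(HK_1-HK_{j+1})^T .
\end{aligned}
$$

This is Theorem 1 of [9] with its Assumption 2 removed. That assumption is our Proposition 2. A reader who wants only the original statement can therefore skip Appendix B.

The idea of the proof is as follows. The filter equations in (3) make the $j$-th estimation error orthogonal to every change that a competing controller can cause upstream of cut $j$. The control equations express the first variation of the cost as a sum of pairings of exactly this kind.

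## III. Coupled Riccati Equations

Define
$$
\begin{aligned}
A_j&=A+BK_{j+1}+L_jC &&(0\le j\le N),\\
F_0&=F+HK_1,\qquad F_j=H(K_{j+1}-K_j) &&(1\le j<N),\\
W_N&=W+L_NV,\qquad W_j=(L_j-L_{j+1})V &&(0\le j<N).
\end{aligned}
$$
Written out, (3) consists of the control equations
$$
A_j^TX_{j+1}+X_{j+1}A_j+F_j^TF_j=0,\qquad (X_{j+1}B+F_j^TH)Q_j=0\qquad(0\le j<N) \tag{5}
$$
and the filter equations
$$
A_jY_j+Y_jA_j^T+W_jW_j^T=0,\qquad P_j(CY_j+VW_j^T)=0\qquad(1\le j\le N). \tag{6}
$$
A solution is stabilizing exactly when $A_0,\dots,A_N$ are Hurwitz. Since $P_jBK_{j+1}=0$ and $L_jCQ_j=0$, the matrix $A_j$ is block triangular with respect to cut $j$:
$$
A_jQ_j=Q_j(A+BK_{j+1})Q_j,\qquad P_jA_j=P_j(A+L_jC)P_j. \tag{7}
$$

We will use the following *duality*. Replace $(A,B,C,F,H,W,V)$ by $(A^T,C^T,B^T,W^T,V^T,F^T,H^T)$ and reverse the order of the subsystems. This preserves triangularity and Assumption 1. It exchanges (5) with (6) through
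$$
P_j\leftrightarrow Q_{N-j},\qquad X_i\leftrightarrow Y_{N+1-i},\qquad K_i\leftrightarrow L_{N+1-i}^T .
$$

As in [9], we split the equations with index $j$ along cut $j$ and solve for one block at a time.

### A. Step 1: Riccati subequations

Let
$$
\hat X_{j+1}=Q_jX_{j+1}Q_j,\quad \hat K_{j+1}=K_{j+1}Q_j,\quad \hat Y_j=P_jY_jP_j,\quad \hat L_j=P_jL_j .
$$
By (7), the downstream diagonal block of (5) is an equation $ARE_p$ for $(\hat X_{j+1},\hat K_{j+1})$. For $j=0$ its data are $(A,B,F,H)$. For $j\ge1$ they are $(A,B,-H\hat K_j,H)$, restricted to the states and inputs downstream of cut $j$. Dually, the upstream diagonal block of (6) is an equation $ARE_d$ for $(\hat Y_j,\hat L_j)$.

**Proposition 1.** *Under Assumption 1, the control subequations, taken in increasing order of $j$, each have a unique stabilizing solution. The same holds for the filter subequations, taken in decreasing order.*

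*Proof.* See Appendix A. ∎

By (7), the matrices $A_0,\dots,A_N$ are all Hurwitz if and only if the hatted blocks take these values.

### B. Step 2: A linear system

For $1\le j<N$, the off-diagonal unknowns are
$$
\bar X_{j+1}=Q_jX_{j+1}P_j,\quad \bar K_{j+1}=K_{j+1}P_j,\quad \bar Y_j=Q_jY_jP_j,\quad \bar L_j=Q_jL_j .
$$
Set $\bar L_N=0$. The matrices $\hat A_j\triangleq P_jA_j$ and $\hat W_j\triangleq P_jW_j$ are known from Step 1. The off-diagonal block of (6) reads
$$
\begin{aligned}
(A+B\hat K_{j+1})\bar Y_j+\bar Y_j\hat A_j^T+(Q_jA+B\bar K_{j+1}+\bar L_jC)\hat Y_j+Q_jW_j\hat W_j^T&=0,\\
(\bar Y_jC^T+Q_jW_jV^T)P_j&=0,
\end{aligned}\tag{8}
$$
where $Q_jW_j=(\bar L_j-\bar L_{j+1}-Q_j\hat L_{j+1})V$.

These equations are affine in the barred unknowns, and they have the shapes of $\bar Y_j$ and $\bar L_j$ respectively. The off-diagonal block of (5) is the dual of (8). Together they form a square linear system.

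**Proposition 2.** *Under Assumption 1, the system formed by (8) and its dual, for $1\le j<N$, has a unique solution.*

*Proof.* See Appendix B. ∎

### C. Step 3: Lyapunov equations

Only $P_jX_{j+1}P_j$ and $Q_jY_jQ_j$, for $1\le j<N$, remain. By (7), each occurs only in the corresponding diagonal block of its own Lyapunov equation. The coefficient of that block is a Hurwitz diagonal block of $A_j$, so there is a unique solution, and it is symmetric. This proves Theorem 1(i).

## IV. Derivation of Main Result

We identify each signal with its response to the impulse $w=\delta(t)I$. Signals are then matrix valued, and the corresponding boldface letter is the transfer matrix from $w$. In a differential equation, a term in $w$ only sets the initial value. For instance, $x(0)=W$, and the cost is $J=\|z\|$.

### A. Stability

Let $\xi_1,\dots,\xi_N$ be the state of the controller (4). Put $\xi_0=0$ and $\xi_{N+1}=x$. For $0\le j\le N$ define
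$$
e_j=\xi_{j+1}-\xi_j,\qquad \epsilon_j=x-\xi_j=\sum_{k=j}^Ne_k,\qquad \eta_j=\sum_{k=j}^NK_{k+1}e_k,\qquad r_j=C\epsilon_j+Vw .
$$
Note that $r_j=y-C\xi_j$ and $P_j\eta_j=0$. In this notation, (4) reads
$$
u=\eta_0,\qquad \dot\xi_j=A\xi_j+B(u-\eta_j)-L_jr_j . \tag{9}
$$
The signal $u-\eta_j$ involves only $\xi_1,\dots,\xi_j$, and $L_j=L_jP_j$. By induction, $\xi_j$ depends only on $P_jy$. So does $P_ju=P_j(u-\eta_j)$. Hence $\mathbf K_{opt}\in\mathcal I_{LBT}$.

Subtracting (9) from (1) gives
$$
\dot\epsilon_j=A\epsilon_j+B\eta_j+L_jr_j+Ww . \tag{10}
$$
For $j<N$, subtract consecutive equations (10) and use $r_j=r_{j+1}+Ce_j$. For $j=N$, use $e_N=\epsilon_N$. In both cases,
$$
\dot e_j=A_je_j+\sum_{k>j}(L_j-L_{j+1})Ce_k+W_jw. \tag{11}
$$
In the coordinates $e_0,\dots,e_N$, the closed loop is therefore block upper triangular with Hurwitz diagonal blocks. Thus $\mathbf K_{opt}$ is stabilizing.

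### B. Orthogonality

**Lemma 1.** *Let $1\le j\le N$.*

*(a) For $k\ge j$, the integral $\int_0^\infty e_je_k^T\,dt$ equals $Y_j$ if $k=j$ and is zero otherwise.*

*(b) If $\mathbf T\in H_\infty$ and $\mathbf TP_j\mathbf r_j\in H_2$, then $\langle\boldsymbol\epsilon_j,\mathbf TP_j\mathbf r_j\rangle=0$.*

*Proof.* By (11), $e=\operatorname{col}\{e_j,\dots,e_N\}$ satisfies an equation $\dot e=\mathcal Ae+\mathcal Ww$ with $\mathcal A$ Hurwitz. We claim that $\mathcal Y=\operatorname{diag}\{Y_j,\dots,Y_N\}$ satisfies
$$
\mathcal A\mathcal Y+\mathcal Y\mathcal A^T+\mathcal W\mathcal W^T=0. \tag{12}
$$
The diagonal blocks vanish by (6). For $i<k$, the block with indices $(i,k)$ is $(L_i-L_{i+1})(CY_k+VW_k^T)$. It also vanishes by (6), because $L_i-L_{i+1}=(L_i-L_{i+1})P_k$. So $\mathcal Y$ is the Gramian of $e$, which is (a).

Let $\mathbf R=(sI-\mathcal A)^{-1}$ and $\mathcal C=\operatorname{row}\{C,\dots,C\}$, so that $\mathbf e=\mathbf R\mathcal W$ and $\mathbf r_j=\mathcal C\mathbf e+V$. On the imaginary axis, (12) gives $\mathbf e\mathbf e^*=\mathbf R\mathcal Y+\mathcal Y\mathbf R^*$. Hence
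$$
\mathbf e\,\mathbf r_j^*P_j=\mathbf R\,(\mathcal Y\mathcal C^T+\mathcal WV^T)P_j+\mathcal Y\mathbf R^*\mathcal C^TP_j .
$$
The first term is zero by (6), since $P_j=P_jP_k$ for $k\ge j$. The second lies in $H_2^\perp$. Summing the block rows gives $\boldsymbol\epsilon_j\mathbf r_j^*P_j\in H_2^\perp$.

On the other hand, $\mathbf TP_jV=\mathbf TP_j\mathbf r_j-\mathbf TP_jC\boldsymbol\epsilon_j\in H_2$. As $V$ has a right inverse, $\mathbf TP_j\in H_2$. Therefore
$$
\langle\boldsymbol\epsilon_j,\mathbf TP_j\mathbf r_j\rangle=\langle\boldsymbol\epsilon_j\mathbf r_j^*P_j,\mathbf TP_j\rangle=0. \qquad∎
$$

### C. Competing Controllers

Let $\mathbf K'\in\mathcal I_{LBT}$ be any stabilizing controller with finite cost, and let $x',u',z'$ be its closed loop signals. Unprimed signals continue to refer to $\mathbf K_{opt}$.

Both $\mathbf x'$ and $s\mathbf x'=A\mathbf x'+B\mathbf u'+W$ lie in $H_\infty$, so $\mathbf x'\in H_2$. Then $\mathbf u'=\Psi^{-1}H^T(\mathbf z'-F\mathbf x')\in H_2$ as well. The differences $\tilde x=x'-x$, $\tilde u=u'-u$, $\tilde z=z'-z$ are thus square integrable, and
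$$
\dot{\tilde x}=A\tilde x+B\tilde u,\qquad \tilde x(0)=0,\qquad \tilde z=F\tilde x+H\tilde u. \tag{13}
$$

**Lemma 2.** *For $0\le j\le N$ and all constant matrices $\Theta,\Theta'$ of compatible sizes,*
$$
\langle\epsilon_j,\ \Theta P_j\tilde x+\Theta'P_j\tilde u\rangle=0 .
$$

*Proof.* The case $j=0$ is trivial. For $j\ge1$, put $\chi=x'-\epsilon_j$. By (1) and (10),
$$
\dot\chi=A\chi+Bu'-B\eta_j-L_jr_j,\qquad u'=\mathbf K'(C\chi+r_j).
$$
So $(\chi,u')$ is the response of the loop (2), closed with $\mathbf K'$, to $d_1=-B\eta_j-L_jr_j$ and $d_2=r_j$.

The four transfer matrices of this loop lie in $H_\infty$. They also lie in $\mathcal I_{LBT}$, since they are formed from $sI-A$, $B$, $C$ and $\mathbf K'$ by sums, products and inverses. Hence $P_j\chi$ and $P_ju'$ are $H_\infty$ images of
$$
P_jd_1=-P_jL_jP_jr_j\qquad\text{and}\qquad P_jd_2=P_jr_j,
$$
where we used $P_jB\eta_j=P_jBP_j\eta_j=0$.

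The same argument applies with $\mathbf K_{opt}$ in place of $\mathbf K'$. Subtracting, we find that $P_j\tilde{\mathbf x}$ and $P_j\tilde{\mathbf u}$ both have the form $\mathbf TP_j\mathbf r_j$ with $\mathbf T\in H_\infty$. Now apply Lemma 1(b). ∎

### D. Proof of Optimality

*Proof of Theorem 1(ii).* For $0\le j<N$, define
$$
v_j=\eta_j-K_{j+1}\epsilon_j,\qquad \tilde v_j=\tilde u-K_{j+1}\tilde x,\qquad z_{j+1}=Hv_j,\qquad \tilde z_{j+1}=H\tilde v_j,
$$
and set $z_0=z$, $\tilde z_0=\tilde z$. The definitions give $v_j=\eta_{j+1}-K_{j+1}\epsilon_{j+1}$. Together with (10) and (13), this yields, for $t>0$,
$$
\begin{aligned}
\dot\epsilon_j&=A_j\epsilon_j+Bv_j, & z_j&=F_j\epsilon_j+Hv_j,\\
\dot{\tilde x}&=A_j\tilde x+B\tilde v_j-L_jC\tilde x,\qquad & \tilde z_j&=F_j\tilde x+H\tilde v_j .
\end{aligned}
$$
Let $M_j=X_{j+1}B+F_j^TH$. The product rule and the Lyapunov equation in (5) give
$$
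\frac{d}{dt}\big(\epsilon_j^TX_{j+1}\tilde x\big)+z_j^T\tilde z_j-z_{j+1}^T\tilde z_{j+1}
=(M_jv_j)^T\tilde x+\epsilon_j^T\big(M_j\tilde v_j-X_{j+1}L_jC\tilde x\big). \tag{14}
$$
The second equation in (5) says that $M_j=M_jP_j$. Moreover $P_jv_j=0$, $P_j\tilde v_j=P_j\tilde u$, and $L_jC=L_jCP_j$. So the right side of (14) equals
$$
\epsilon_j^T\big(M_jP_j\tilde u-X_{j+1}L_jCP_j\tilde x\big).
$$

Take the trace of (14) and integrate. The right side contributes zero by Lemma 2. The derivative contributes zero because $\tilde x(0)=0$, $\tilde x$ is bounded, and $\epsilon_j$ decays. Hence
$$
\langle z,\tilde z\rangle=\langle z_1,\tilde z_1\rangle=\dots=\langle z_N,\tilde z_N\rangle .
$$
Since $z_N=-HK_N\epsilon_N$ and $P_N=I$, the last inner product is zero, again by Lemma 2. We conclude that
$$
\|z'\|^2=\|z\|^2+\|\tilde z\|^2,
$$
so $\mathbf K_{opt}$ is optimal.

If $\mathbf K'$ is also optimal, then $\tilde z=0$ and so $\tilde u=-\Psi^{-1}H^TF\tilde x$. By (13), $\tilde x=0$ and $\tilde u=0$. Thus $(\mathbf K'-\mathbf K_{opt})\mathbf y=0$. Since $\mathbf y(\infty)=V$ has full row rank, $\mathbf K'=\mathbf K_{opt}$. ∎

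*Proof of Theorem 1(iii).* For $j=0$ we have $M_0=0$ and $L_0=0$. The computation (14), with $(x,u,z)$ in place of $(\tilde x,\tilde u,\tilde z)$, becomes $\frac{d}{dt}(x^TX_1x)+z^Tz-z_1^Tz_1=0$. Integrating from $x(0)=W$ gives
$$
J_{opt}^2=\operatorname{tr}W^TX_1W+\|H(u-K_1x)\|^2 .
$$
Now $u-K_1x=\sum_{j=1}^N(K_{j+1}-K_1)e_j$, so Lemma 1(a) gives
$$
\|H(u-K_1x)\|^2=\sum_{j=1}^N\operatorname{tr}\,(HK_1-HK_{j+1})Y_j(HK_1-HK_{j+1})^T .
$$
The term $j=N$ is $\operatorname{tr}\Psi K_1Y_NK_1^T$, and the others sum to $J_{dcnt}^2$. ∎

## V. Conclusion and Future Work

The optimality of the controller of [9] follows from the Gramian identity (12), the triangularity of closed loop maps, and the telescoping identity (14). Its gains exist and are unique under Assumption 1 alone. The arguments use the total ordering of the subsystems, and extending them to other partial orders is left for future work.

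## Appendix

### A. Proof of Proposition 1

We use the following standard fact [11, Chapter 13]. Suppose that $(A,B)$ is stabilizable, that $H$ has full column rank, and that $\begin{bmatrix}A-\mathrm i\omega I&B\\F&H\end{bmatrix}$ has full column rank for all real $\omega$. Then $ARE_p(A,B,F,H)$ has a unique stabilizing solution.

The induction is that of [9]. The downstream part of $(A,B)$ at any cut is stabilized by a block diagonal feedback, and any set of columns of $H$ is independent. So only the last hypothesis needs checking. For $j=0$ it is assumed.

For $j\ge1$, let $x,u$ be complex vectors downstream of cut $j$ with
$$
Ax+Bu=\mathrm i\omega x,\qquad H(u-\hat K_jx)=0 .
$$
Then $u=\hat K_jx$ and $(A+B\hat K_j)x=\mathrm i\omega x$. But $x$ is also downstream of cut $j-1$, where $A+B\hat K_j$ is Hurwitz by the previous step. Hence $x=0$ and $u=0$. The filter subequations follow by duality. ∎

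### B. Proof of Proposition 2

The system is square, so it suffices to show that its homogeneous version has only the zero solution. Take a homogeneous solution, and write $\kappa_j=\bar K_{j+1}$ and $\lambda_j=\bar L_j$, with $\lambda_N=0$. The homogeneous version of (8) is
$$
(A+B\hat K_{j+1})\bar Y_j+\bar Y_j\hat A_j^T+(B\kappa_j+\lambda_jC)\hat Y_j+(\lambda_j-\lambda_{j+1})V\hat W_j^T=0, \tag{15}
$$
$$
\big(\bar Y_jC^T+(\lambda_j-\lambda_{j+1})\Phi\big)P_j=0. \tag{16}
$$
From Step 1 we have
$$
\hat A_j\hat Y_j+\hat Y_j\hat A_j^T+\hat W_j\hat W_j^T=0,\qquad P_j(C\hat Y_j+V\hat W_j^T)=0. \tag{17}
$$
Define
$$
\alpha=\sum_{j=1}^{N-1}\operatorname{tr}\Psi\kappa_j\hat Y_j\kappa_j^T,\qquad
\beta=\sum_{j=1}^{N-1}\operatorname{tr}\hat X_{j+1}\lambda_j\Phi\lambda_j^T .
$$
Duality exchanges $\kappa_j$ with $\lambda_{N-j}^T$, and hence $\alpha$ with $\beta$. We first show that (15) and (16) make $\alpha-\beta$ a sum of squares.

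*An energy identity.* For $1\le j<N$, define $f_j$ upstream, and $g_j,h_j$ downstream, of cut $j$ by
$$
\begin{aligned}
\dot f_j&=\hat A_jf_j, & f_j(0)&=\hat W_j,\\
\dot g_j&=Ag_j+Bh_j+\lambda_jCf_j,\qquad & g_j(0)&=(\lambda_j-\lambda_{j+1})V,\\
h_j&=\hat K_{j+1}g_j+\kappa_jf_j .
\end{aligned}
$$
By Proposition 1, these functions decay exponentially. Integrating the derivatives of $f_jf_j^T$ and $g_jf_j^T$ reproduces the Lyapunov equation in (17) and the Sylvester equation (15). Both have Hurwitz coefficients on the relevant subspaces, so
$$
\int_0^\infty f_jf_j^T\,dt=\hat Y_j,\qquad \int_0^\infty g_jf_j^T\,dt=\bar Y_j .
$$

For $1\le k\le j$, the functions $g_j,h_j$ are also downstream of cut $k$. Completing the square with the control subequation at that cut gives, in the Frobenius norm,
$$
|H(h_j-\hat K_kg_j)|^2+2\operatorname{tr}g_j^T\hat X_{k+1}(Ag_j+Bh_j)=|H(h_j-\hat K_{k+1}g_j)|^2 .
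$$
Sum over $k$, and write $S_j=\hat X_2+\dots+\hat X_{j+1}$ and $S_0=0$. Since $\hat K_1=K_1$,
$$
|H(h_j-K_1g_j)|^2=|H\kappa_jf_j|^2-2\operatorname{tr}g_j^TS_j(\dot g_j-\lambda_jCf_j).
$$
Integrate, and then use (16) together with $\lambda_j=\lambda_jP_j$:
$$
\begin{aligned}
\|H(h_j-K_1g_j)\|^2
&=\operatorname{tr}\Psi\kappa_j\hat Y_j\kappa_j^T+\operatorname{tr}S_j\big[(\lambda_j-\lambda_{j+1})\Phi(\lambda_j-\lambda_{j+1})^T+2\bar Y_jC^T\lambda_j^T\big]\\
&=\operatorname{tr}\Psi\kappa_j\hat Y_j\kappa_j^T+\operatorname{tr}S_j\big[\lambda_{j+1}\Phi\lambda_{j+1}^T-\lambda_j\Phi\lambda_j^T\big].
\end{aligned}
$$
Finally, sum over $j$. Because $S_j-S_{j-1}=\hat X_{j+1}$, $S_0=0$ and $\lambda_N=0$, we obtain
$$
\alpha-\beta=\sum_{j=1}^{N-1}\|H(h_j-K_1g_j)\|^2\ge0 . \tag{18}
$$

*The case of equality.* The dual of (18) gives $\beta-\alpha\ge0$. So every term in (18) vanishes, and $h_j=K_1g_j$. Hence $\dot g_j=A_0g_j+\lambda_jCf_j$. Integrating the derivative of $g_jf_j^T$ once more gives
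$$
A_0\bar Y_j+\bar Y_j\hat A_j^T+\lambda_j(C\hat Y_j+V\hat W_j^T)=\lambda_{j+1}V\hat W_j^T .
$$
The third term on the left is zero by (17).

Suppose $\lambda_{j+1}=0$. Then $\bar Y_j=0$, because $A_0$ is Hurwitz and $\hat A_j$ is Hurwitz on the range of $P_j$. Equation (16) now gives $\lambda_j\Phi\lambda_j^T=0$, so $\lambda_j=0$. Descending from $\lambda_N=0$, we find that all $\lambda_j$ and $\bar Y_j$ vanish. By duality, so do all $\kappa_j$ and $\bar X_{j+1}$. ∎
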